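# Residual-based extreme value estimation for heavy tails under a stability condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Hill estimator and intermediate order statistics computed from residuals, when the unobserved errors are i.i.d. and satisfy a second-order heavy-tail condition. Existing general theory asks, roughly, that large residuals have relative error $o(k^{-1/2})$, where $k$ is the number of order statistics used. We show that this rate can be imposed instead on the root mean square influence of one observation on the fit at another. This holds for residuals that are close to affine functions of the errors, with slopes bounded away from zero and infinity and suitably small intercepts. The scale estimator need not be consistent. We obtain Gaussian limits with explicit centering, recover the main theorem of Oesting and Stupfler (2025) as a special case, and prove that the rate $o(k^{-1/2})$ for the influences cannot be relaxed to $O(k^{-1/2})$.

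**MSC 2020 subject classifications:** 62G30, 62G32, 62G08

**Keywords:** Algorithmic stability, heavy tails, Hill estimator, location-scale regression, residuals

## 1 Introduction

**Background** In a model $Y=m(X)+\sigma(X)\varepsilon$, the tail of $\varepsilon$ is usually estimated in two steps, following McNeil and Frey (2000). One fits $m$ and $\sigma$, then applies the estimators of Hill (1975) and Weissman (1978) to the $k$ largest residuals. Girard et al. (2021) and Pere et al. (2023) justify such plug-in procedures by uniform bounds on the approximation error. Chaouch and Bouchentouf (2026) follow this route for functional covariates.

The weakest general condition of this kind known to us is that of Oesting and Stupfler (2025, Theorem 3.2). It allows $o(\sqrt k)$ bad residuals, and requires the errors of the others, measured on the scale of the tail, to be $o(k^{-1/2})$ on average. A nonparametric scale estimator in moderate dimension reaches this accuracy only for very small $k$.

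There is reason to think that accuracy is the wrong requirement. The Hill estimator remains asymptotically normal for independent data with heterogeneous scales (Einmahl et al., 2016; Einmahl and He, 2023; Daouia et al., 2026), and under stochastic volatility independent of the noise (Kulik and Soulier, 2011). These results do not cover estimated scales, each of which depends on the whole sample of errors. This dependence matters: we shall see that scale errors of order $k^{-1/2}$ can change the limit, even when each is independent of the error it multiplies.

**Contribution of the paper** We compare the $i$th residual with an affine function of $\varepsilon_i$ whose coefficients may depend on all the other errors. The errors are i.i.d., the slopes are bounded away from zero and infinity, and the intercepts are small in an averaged sense. Our main assumption is that the influence of one error on the coefficients attached to another is $o(k^{-1/2})$ in root mean square. We prove three results.

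1. After explicit centering, the Hill estimator and the intermediate order statistic have the same Gaussian limit as in the i.i.d. case. The slopes need not converge.
2. If the slopes converge to 1 on average, however slowly, we identify the difference between residual-based and error-based estimators up to $o_{\mathbb P}(k^{-1/2})$. This gives the conclusion of Theorem 3.2 of Oesting and Stupfler (2025) under a strictly weaker hypothesis.
3. In the influence condition, $o$ cannot be replaced by $O$, and the mean square cannot be replaced by a mean of lower order.

Influence conditions come from learning theory (Bousquet and Elisseeff, 2002). They have been used for leave-one-out residuals by Steinberger and Leeb (2023), and to avoid sample splitting by Chen et al. (2022), who assume a consistent first stage. We borrow the double centering identity used in the latter paper and in Bayle et al. (2020), and add two ingredients. First, we bound the covariances of exceedance indicators by a *product* of two influences, where the Cauchy–Schwarz inequality would give only a linear bound. Second, we condition on the non-extreme part of the sample, which removes the need for consistency.

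Section 2 gives the assumptions, Section 3 the main results and Section 4 two applications. All proofs are in Appendix A.

## 2 Model setting and assumptions

The errors $\varepsilon_1,\dots,\varepsilon_n$ are independent copies of a random variable $\varepsilon$ with survival function $\overline F$ and quantile function $q(\cdot)$. Let $k=k(n)\to\infty$ be integers with $k/n\to0$, and put $q_n=q(1-k/n)$. From residuals $\hat\varepsilon_1,\dots,\hat\varepsilon_n$ we compute
$$\hat q_n=\hat\varepsilon_{n-k:n},\qquad \hat\gamma_n=\frac1k\sum_{i=1}^k\log\frac{\hat\varepsilon_{n-i+1:n}}{\hat\varepsilon_{n-k:n}}.$$
The same statistics computed from the errors are denoted by $\tilde q_n$ and $\tilde\gamma_n$. All arrays may depend on $n$, and we write $\langle z\rangle=n^{-1}\sum_{i=1}^nz_i$. Our tail assumption is the usual one.

$\boldsymbol{\mathcal C_2}$ There are $\gamma=1/\alpha>0$, $\rho\le0$ and a function $A$ of constant sign, tending to 0 at infinity, such that for all $y>0$,
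$$\lim_{t\to\infty}\frac{\overline F(ty)/\overline F(t)-y^{-\alpha}}{A(1/\overline F(t))}=y^{-\alpha}h(y),\qquad h(y)=\frac1{\gamma^2}\int_1^yv^{\rho/\gamma-1}\,dv.$$
Moreover, $\sqrt kA(n/k)\to\lambda\in\mathbb R$.

Let $\mathbf X$ be a random element independent of $(\varepsilon_1,\dots,\varepsilon_n)$, such as the collection of all covariates. Put $\mathcal F_{-i}=\sigma(\mathbf X,\varepsilon_l:l\ne i)$ and $\mathcal F_{-ij}=\sigma(\mathbf X,\varepsilon_l:l\ne i,j)$. If $g$ is a function of $(\mathbf X,\varepsilon_1,\dots,\varepsilon_n)$, then $g^{[j]}$ denotes its value when $\varepsilon_j$ is replaced by 0.

**Definition 2.1** (Proxy). A *proxy* is an array $\xi_i=s_i\varepsilon_i+q_nb_i$, where $s_i$ and $b_i$ are measurable functions of $\mathbf X$ and $(\varepsilon_l)_{l\ne i}$ satisfying
$$1/K\le s_i\le K,\qquad |b_i|\le1/(4K)$$
for a constant $K\ge1$. Its overall scale and its weights are
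$$R_n=\langle s^\alpha\rangle^\gamma,\qquad w_i=(s_i/R_n)^\alpha .$$
Thus $\langle w\rangle=1$. We also put $R_{n,i}=\mathbb E(R_n\mid\mathcal F_{-i})$, obtained by integrating out $\varepsilon_i$.

In a location-scale model, $s_i$ represents $\sigma_i/\hat\sigma_i$ and $q_nb_i$ represents $(m_i-\hat m_i)/\hat\sigma_i$. Our central assumption is the following stability condition.

$\boldsymbol{\mathcal S}$ There are $\kappa\in[0,\alpha/2)$ with $\mathbb E|\varepsilon|^{2\kappa}<\infty$, and $\mathcal F_{-ij}$-measurable variables $\theta_{ij}\ge0$, such that for $i\neq j$ and all values of the arguments,
$$|s_i-s_i^{[j]}|+|b_i-b_i^{[j]}|\le\theta_{ij}\,\psi(\varepsilon_j),\qquad\psi(e)=\max(1,|e|/q_n)^\kappa,\tag{2.1}$$
and
$$I_n:=\frac k{n^2}\sum_{i\ne j}\mathbb E\,\theta_{ij}^2\to0.$$

We set $\theta_{ii}=0$ and $\bar\theta_j=n^{-1}\sum_i\theta_{ij}$. Condition $\mathcal S$ allows, for instance, each observation to have an influence of order one on $o(n/k)$ fitted values. The next condition concerns the intercepts only.

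$\boldsymbol{\mathcal L}$ One has $|\langle wb\rangle|+\langle b^2\rangle=O_{\mathbb P}(k^{-1/2})$.

Finally, we apply the condition of Oesting and Stupfler (2025) to the gap between residuals and proxy, counting only indices in the tail.

$\boldsymbol{\mathcal H^*}$ There are positive random variables $C_i$ with the following properties.

- One has $\max_iC_i=o_{\mathbb P}(\sqrt k)$, and $n^{-1}\sum_i\mathbb E(C_i\mathbb 1\{C_i\le\delta_n\sqrt k\})\to0$ for every positive nonrandom $\delta_n\to0$.
- Each $\varepsilon_i$ is independent of $(C_i,s_i,b_i,R_{n,i},\bar\theta_i)$.
- One has $\int_1^\infty B_n(x)\,dx/x=o_{\mathbb P}(\sqrt k)$, where
$$B_n(x)=\#\Big\{i:\ \sqrt k\,|\hat\varepsilon_i-\xi_i|>C_i(xq_n+|\xi_i|)\ \text{ and }\ \max(\hat\varepsilon_i,\xi_i)>\frac{q_n}{2K}\Big\}.$$

The independence requirement holds whenever $C_i$ is $\mathcal F_{-i}$-measurable. If the residuals are themselves a proxy, then $\mathcal H^*$ holds with $C_i=1/n$.

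## 3 Main results

### 3.1 Hill estimator and high order statistics of residuals

The slopes affect the asymptotic bias through the bounded quantities
$$M_n=\langle w^{1-\rho}\rangle,\qquad M_n'=\gamma\langle w\,h(w^{-\gamma})\rangle .$$
The intercepts act through $D_n(x)=\big\langle w\{(x-b/R_n)^{-\alpha}-x^{-\alpha}\}\big\rangle$. Define
$$\Delta_n=\int_1^\infty D_n(x)\frac{dx}x-\gamma D_n(1),\qquad\Delta_n'=\log R_n+\gamma D_n(1).$$

**Theorem 3.1** (Asymptotic normality under stability). *Assume $\mathcal C_2$, and that the residuals admit a proxy satisfying $\mathcal S$, $\mathcal L$ and $\mathcal H^*$.*

*(i) Then*
$$\left(\sqrt k(\hat\gamma_n-\gamma-\Delta_n)-\frac{\lambda M_n}{1-\rho},\ \ \sqrt k\Big(\log\frac{\hat q_n}{q_n}-\Delta_n'\Big)-\lambda M_n'\right)$$
*converges in distribution to a pair of independent $\mathcal N(0,\gamma^2)$ variables.*

*(ii) If moreover $\langle|w-1|\rangle\to0$ in probability, then*
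$$\hat\gamma_n-\tilde\gamma_n=\Delta_n+o_{\mathbb P}(k^{-1/2}),\qquad\log(\hat q_n/\tilde q_n)=\Delta_n'+o_{\mathbb P}(k^{-1/2}).$$

In the setting of (ii), each estimator is therefore $\sqrt k$-equivalent to its error-based version *if and only if* its drift, $\Delta_n$ or $\Delta'_n$, is $o_{\mathbb P}(k^{-1/2})$.

**Remark 3.1** (Scale errors). If all $b_i=0$, then $\Delta_n=0$. When $\lambda=0$, part (i) then gives $\sqrt k(\hat\gamma_n-\gamma)\xrightarrow{d}\mathcal N(0,\gamma^2)$ with no convergence assumption on the slopes. When $\lambda\neq0$, the usual bias is multiplied by $M_n$, which is at least 1 by Jensen's inequality.

**Remark 3.2** (Location errors). Taylor's formula gives
$$\Delta_n=-\frac{\gamma}{1+\gamma}\frac{\langle wb\rangle}{R_n}+O(\langle b^2\rangle),\qquad\Delta_n'=\log R_n+\frac{\langle wb\rangle}{R_n}+O(\langle b^2\rangle).$$
The intercepts thus have no effect if their *signed* weighted mean is $o_{\mathbb P}(k^{-1/2})$ and their root mean square is $o_{\mathbb P}(k^{-1/4})$. The latter rate is sharp: $s_i=1$ and $b_i=(-1)^ick^{-1/4}$ give $\sqrt k\Delta_n\to-c^2(1+\gamma)/(1+2\gamma)$.

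### 3.2 Joint convergence and Weissman estimator

**Corollary 3.1** (Several samples). *Consider $d$ possibly dependent samples, indexed by $j$. Suppose that each satisfies the assumptions of Theorem 3.1(ii), with drifts $\Delta_{n,j}$ and $\Delta'_{n,j}$ of order $o_{\mathbb P}(k_j^{-1/2})$. Then*
$$\Big(\sqrt{k_j}(\hat\gamma_{n,j}-\gamma_j),\ \sqrt{k_j}(\hat q_{n,j}/q_{n,j}-1)\Big)_{1\le j\le d}$$
*differs by $o_{\mathbb P}(1)$ from the same vector computed from the errors.*

**Remark 3.3** (Comparison with Oesting and Stupfler (2025)). Take $s_i=1$, $b_i=0$, $\theta_{ij}=0$ and $\kappa=0$. Then $\mathcal S$ and $\mathcal L$ hold and both drifts vanish. Their condition $\mathcal H(n,1-k/n,x^{-1}\mathbb 1\{x\ge1\}dx)$ is $\mathcal H^*$ for this proxy, without the restriction to tail indices. Combined with the joint limit for i.i.d. errors, Corollary 3.1 therefore contains their Theorem 3.2.

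The inclusion is strict. For $\hat\varepsilon_i=\xi_i=(1+(-1)^ik^{-1/3})\varepsilon_i$, we have $\Delta_n=0$ and $\Delta_n'=O(k^{-2/3})$, so Corollary 3.1 applies. Their condition fails. Indeed, by Markov's inequality any array $(C_i)$ they allow satisfies $C_i\le1$ for all but $o_{\mathbb P}(k)$ of the indices with $\varepsilon_i>q_n$. For large $k$, each of the remaining indices is counted as bad for all $x\le2$.

**Corollary 3.2** (Weissman estimator). *Under the assumptions of Theorem 3.1(i), suppose that $\rho<0$, that $r_n=k/(np_n)\to\infty$ and that $\log r_n=o(\sqrt k)$. Then*
$$\frac{\sqrt k}{\log r_n}\left(\frac{r_n^{\hat\gamma_n}\,\hat q_n}{R_n\,q(1-p_n)}-1\right)=\sqrt k(\hat\gamma_n-\gamma)+o_{\mathbb P}(1).$$
*The factor $R_n$ can be dropped if $\log R_n=o_{\mathbb P}(k^{-1/2}\log r_n)$.*

### 3.3 Sharpness of the stability condition

Condition $\mathcal S$ need not be necessary for a particular fitting method. As a general condition, however, its rate cannot be improved, whatever the error distribution.

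**Proposition 3.1** (Failure at the critical rate). *Assume $\mathcal C_2$, and fix $c>0$ and an integer $L\ge1$. There is a proxy with $b_i=0$ and $|\log s_i|=c\sqrt{L/k}$, satisfying (2.1) with $\kappa=0$ and $I_n\to4c^2$, such that for $\hat\varepsilon_i=\xi_i$,*
$$\sqrt k(\hat\gamma_n-\gamma)\xrightarrow{d}Z+\frac c{\sqrt L}\sum_{l=1}^LU_l .$$
*Here $Z\sim\mathcal N(\lambda/(1-\rho),\gamma^2)$, the $U_l$ are uniform on $\{-1,1\}$, and all these variables are independent.*

This example meets every assumption of Theorem 3.1(ii) except $I_n\to0$. In the construction, $\theta_{ij}\sim2c\sqrt{L/k}$ for a fraction $1/L$ of the pairs, and $\theta_{ij}=0$ for the others. Letting $L\to\infty$ slowly enough gives the limit $\mathcal N(\lambda/(1-\rho),\gamma^2+c^2)$, although $(n^{-2}\sum\theta_{ij}^r)^{1/r}=o(k^{-1/2})$ for every $r\in(0,2)$. So the exponent 2 in $\mathcal S$ cannot be lowered either.

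## 4 Applications to location-scale regression

Let $Y_i=m_i+\sigma_i\varepsilon_i$, where $m_i=m(X_i)$ and $\sigma_i=\sigma(X_i)$. The covariates $\mathbf X=(X_1,\dots,X_n)$ lie in an arbitrary measurable space and are independent of the errors. We assume $\mathcal C_2$, and that $|m|\le\Lambda$ and $1/\Lambda\le\sigma\le\Lambda$ for a known constant $\Lambda$. No smoothness is assumed.

### 4.1 In-sample residuals from a stable fit

**Corollary 4.1** (Uniformly stable scale estimators). *Let $m=0$ and $\hat\varepsilon_i=Y_i/\hat\sigma_i$, where the $\hat\sigma_i\in[1/\Lambda,\Lambda]$ are computed from the whole sample. Suppose that changing one response changes each $\hat\sigma_i$ by at most a nonrandom $\beta_n=o(k^{-1/2})$. Then Theorem 3.1(i) applies with $\Delta_n=0$. If also $\langle|\hat\sigma-\sigma|\rangle\to0$ in probability, then $\sqrt k(\hat\gamma_n-\tilde\gamma_n)\to0$ in probability.*

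For example, let $\hat f$ minimize $n^{-1}\sum_i\big||Y_i|-f(X_i)\big|+\mu_n\|f\|^2$ over a separable reproducing kernel Hilbert space with kernel bounded by 1. Let $\hat\sigma_i$ be $\hat f(X_i)$ clipped to $[1/\Lambda,\Lambda]$. If $\hat f'$ is the fit after changing one response, the strong convexity argument of Bousquet and Elisseeff (2002) gives
$$2\mu_n\|\hat f-\hat f'\|^2\le\frac2n\|\hat f-\hat f'\|_\infty\le\frac2n\|\hat f-\hat f'\|.$$
Hence $\beta_n=1/(n\mu_n)$ works. For $\mu_n\ge n^{-1/2}$, the stability requirement holds for every intermediate sequence $k$.

### 4.2 Leave-one-out local averaging

Let $H_{ij}\ge0$ be functions of $\mathbf X$ with $H_{ii}=0$ and $\sum_jH_{ij}\le1$. This covers leave-one-out kernel weights with any bandwidth, and nearest neighbor weights with any number of neighbors. Let $\hat m_i$ be $\sum_jH_{ij}Y_j$ clipped to $[-\Lambda,\Lambda]$, and let $\hat\sigma_i$ be $\sum_jH_{ij}|Y_j-\hat m_i|$ clipped to $[1/\Lambda,\Lambda]$.

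**Corollary 4.2** (Local averaging). *Let $\hat\varepsilon_i=(Y_i-\hat m_i)/\hat\sigma_i$. Suppose that $\gamma<1/2$, $\mathbb E\varepsilon^2<\infty$ and $\langle|\hat m-m|\rangle=o_{\mathbb P}(q_n/\sqrt k)$. Then Theorem 3.1(i) applies with $\Delta_n=o_{\mathbb P}(k^{-1/2})$. If also $\langle|\hat\sigma-\sigma|\rangle\to0$ in probability, then $\sqrt k(\hat\gamma_n-\tilde\gamma_n)\to0$ in probability.*

These corollaries remove the rate condition on the scale fit for inference about $\gamma$. Estimating a conditional quantile at a given point still requires an accurate scale estimate at that point.

## Appendix A: Proofs

### A.1 Auxiliary results

In this subsection the assumptions of Theorem 3.1(i) hold, $n$ is large and $x\ge1/2$. We abbreviate $q_n$, $R_n$ and $R_{n,i}$ to $q$, $R$ and $R_i$. Generic constants $C$ and nonrandom $o(\cdot)$ terms do not depend on $x$, $i$ or $j$. Put
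$$a=\kappa+\alpha/2\in(2\kappa,\alpha),\qquad\pi(x)=\frac kn\,x^{-a}.$$

Call a process $\mathcal E_n(x)$ *negligible* if $\int_1^\infty|\mathcal E_n(x)|\,dx/x=o_{\mathbb P}(1)$ and $\mathcal E_n(x_n)=o_{\mathbb P}(1)$ for every nonrandom $x_n\to1$. It suffices that $\mathbb E(|\mathcal E_n(x)|\mathbb 1_{\Omega_n})\le o(1)x^{-\alpha/4}$ for some events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$.

**Lemma A.1** (Tail bounds). *There is a positive sequence $\eta_n=o(k^{-1/2})$ such that for all $y\ge1/(16K^2)$,*
$$\Big|\frac nk\overline F(qy)-y^{-\alpha}\Big(1+\frac{\lambda}{\sqrt k}h(y)\Big)\Big|\le\eta_ny^{-a}.\tag{A.1}$$
*Every interval $J\subset[xq/(4K^2),\infty)$ of length at most $\ell xq$ satisfies*
$$\mathbb P(\varepsilon\in J)\le C\pi(x)(\ell+\eta_n).\tag{A.2}$$

*Proof.* We use the uniform form of the second-order condition (de Haan and Ferreira, 2006, Theorems 2.3.9 and B.2.18). The function $|A|$ is regularly varying, and there is $A_0(t)\sim A(1/\overline F(t))$ such that, for all $\epsilon,\delta>0$ and all large enough $t$ and $ty$,
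$$\Big|\frac{\overline F(ty)/\overline F(t)-y^{-\alpha}}{A_0(t)}-y^{-\alpha}h(y)\Big|\le\epsilon\,y^{-\alpha+\rho/\gamma}\max(y^\delta,y^{-\delta}).$$
Take $t=q$ and let $y\uparrow1$. Since $\overline F(q)\le k/n\le\overline F(q-)$, we get $(n/k)\overline F(q)=1+o(|A_0(q)|)$. Hence $\sqrt kA_0(q)\to\lambda$. As $|h(y)|\le C(1+|\log y|)$ on the stated range, (A.1) follows with $\delta=\alpha-a$. The approximating function in (A.1) has derivative $O(y^{-a-1})$, which gives (A.2). ∎

We have $\psi\ge1$ and $\mathbb E\psi(\varepsilon)^2\le C$, and $\bar\theta_j$ is $\mathcal F_{-j}$-measurable. Power functions are Lipschitz on compact subsets of $(0,\infty)$. So $\mathcal S$ and Jensen's inequality give
$$|R-R^{[j]}|+|R-R_j|\le C\bar\theta_j\psi(\varepsilon_j),\qquad\frac kn\sum_j\mathbb E\bar\theta_j^2\le I_n,\qquad\frac1n\sum_j\mathbb E\bar\theta_j=o(k^{-1/2}).\tag{A.3}$$
Define the thresholds
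$$t_i=\frac{xR_i-b_i}{s_i},\qquad t_i^*=\frac{xR-b_i}{s_i}.$$
Both always lie in $[x/(2K^2),2K^2x]$, and $t_i$ is $\mathcal F_{-i}$-measurable. The next lemma adapts the idea underlying the condition of Oesting and Stupfler (2025).

**Lemma A.2** (From residuals to the proxy). *The process $k^{-1/2}\sum_i\big(\mathbb 1\{\hat\varepsilon_i>xRq\}-\mathbb 1\{\varepsilon_i>qt_i\}\big)$ is negligible.*

*Proof.* Since $B_n$ is nonincreasing, $B_n(2)\log2\le\int_1^2B_n(x)\,dx/x$. Thus $k^{-1/2}B_n(\max(2,x))$ is negligible, and we may discard the indices it counts.

Put $c_i=C_i/\sqrt k$. Choose $\delta_n\to0$ such that $\Omega_n=\{\max_ic_i\le\delta_n\}$ has probability tending to 1. Work on $\Omega_n$, and consider a remaining index for which the two indicators differ. Since $\{\varepsilon_i>qt_i\}=\{\xi_i>xR_iq\}$, there are two cases.

- The value $\xi_i$ lies between $xRq$ and $xR_iq$.
- Exactly one of $\hat\varepsilon_i$ and $\xi_i$ exceeds $xRq\ge q/(2K)$. Then $|\xi_i-xRq|\le|\hat\varepsilon_i-\xi_i|\le c_i(4xq+|\xi_i|)$, so $|\xi_i-xRq|\le Cc_ixq$.

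In both cases $\xi_i\in[3xq/(4K),2Kxq]$. Therefore $\varepsilon_i\in[xq/(4K^2),3K^2xq]$ and $\psi(\varepsilon_i)\le Cx^\kappa$. By (A.3),
$$|\varepsilon_i-qt_i|\le Cxq\big(c_i\mathbb 1\{c_i\le\delta_n\}+x^\kappa\bar\theta_i\big).$$
Now $\varepsilon_i$ is independent of $(c_i,t_i,\bar\theta_i)$. By (A.2), the expected number of such indices on $\Omega_n$ is at most
$$C\pi(x)\sum_i\mathbb E\big(c_i\mathbb 1\{c_i\le\delta_n\}+x^\kappa\bar\theta_i+\eta_n\big)\le o(\sqrt k)\,x^{-\alpha/2}.\qquad∎$$

We next separate the tail of the sample from the rest. Let $u=q/(8K^2)$. On an enlarged probability space, take i.i.d. variables $\varepsilon_j'$, independent of everything else, with the law of $\varepsilon$ given $\varepsilon\le u$. Put
$$\varepsilon_j^\circ=\varepsilon_j\mathbb 1\{\varepsilon_j\le u\}+\varepsilon_j'\mathbb 1\{\varepsilon_j>u\},\qquad\zeta_j=\max(\varepsilon_j,u),\qquad\mathcal B=\sigma(\mathbf X,\varepsilon_1^\circ,\dots,\varepsilon_n^\circ).$$
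The law of $\varepsilon_j^\circ$ given $\zeta_j$ is always that of $\varepsilon_j'$. So the $\zeta_j$ are i.i.d. and independent of $\mathcal B$. Moreover $\varepsilon_j$ is a function of $(\varepsilon_j^\circ,\zeta_j)$, and $\{\varepsilon_j>y\}=\{\zeta_j>y\}$ for $y\ge u$.

**Lemma A.3** (The weights hardly depend on the tail). *One has*
$$\frac1n\sum_i\mathbb E\big(w_i-\mathbb E(w_i\mid\mathcal B)\big)^2\le CI_n.$$

*Proof.* The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that a square-integrable function $W$ of independent variables satisfies $\operatorname{Var}W\le\sum_j\mathbb E(W-W_j)^2$, whenever $W_j$ is a square-integrable function of all of them but the $j$th.

Apply it given $\mathcal B$ to $W=w_i$, as a function of $(\zeta_j)$, with $W_j$ obtained by replacing $\varepsilon_j$ with $\varepsilon_j^\circ$. By (2.1) and (A.3),
$$|W-W_j|\le C(\theta_{ij}+\bar\theta_j)\big(\psi(\varepsilon_j)+\psi(\varepsilon_j')\big)\mathbb 1\{\varepsilon_j>u\}.$$
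The variable $\theta_{ij}+\bar\theta_j$ is independent of $(\varepsilon_j,\varepsilon_j')$. By (A.1) and $2\kappa<a$,
$$\mathbb E\big[(\psi(\varepsilon_j)+\psi(\varepsilon_j'))^2\mathbb 1\{\varepsilon_j>u\}\big]\le Ck/n.$$
Sum over $i$ and $j$, and use (A.3). ∎

From now on, $w_i^\circ$ denotes $\mathbb E(w_i\mid\mathcal B)$ when proving Theorem 3.1(i), and the constant 1 when proving Theorem 3.1(ii). In both cases $w_i^\circ\in[K^{-2\alpha},K^{2\alpha}]$ is $\mathcal B$-measurable, $\langle w^\circ\rangle=1$ and $\mathbb E\langle|w-w^\circ|\rangle\to0$. Put $t_i^\circ=x(w_i^\circ)^{-\gamma}$ and
$$f_i=\mathbb 1\{\varepsilon_i>qt_i\}-\overline F(qt_i),\qquad f_i^\circ=\mathbb 1\{\varepsilon_i>qt_i^\circ\}-\overline F(qt_i^\circ).$$

**Lemma A.4** (Variance bound). *One has $\mathbb E\big(\sum_i(f_i-f_i^\circ)\big)^2\le o(k)\,x^{-\alpha/2}$.*

*Proof.* Let $\mathcal A_i=\mathcal B\vee\sigma(\zeta_l:l\ne i)$, which contains $\mathcal F_{-i}$. The thresholds $qt_i$, $qt_i^{[j]}$ and $qt_i^\circ$ are $\mathcal A_i$-measurable and exceed $u$. Hence $f_i$, $f_i^{[j]}$ (for $j\ne i$) and $f_i^\circ$ are centered given $\mathcal A_i$.

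*Diagonal terms.* Since $xR/s_i=xw_i^{-\gamma}$,
$$|t_i-t_i^\circ|\le Cx\big(|R-R_i|+|b_i|+|w_i-w_i^\circ|\big).$$
By $\mathcal L$ and boundedness, $\mathbb E\langle|b|\rangle\to0$. So (A.2) and (A.3) give
$$\sum_i\mathbb E(f_i-f_i^\circ)^2\le\sum_i\mathbb E|\overline F(qt_i)-\overline F(qt_i^\circ)|\le o(k)\,x^{-a}.$$

*Double centering.* Let $i\ne j$. The variable $f_i^{[j]}-f_i^\circ$ is $\mathcal A_j$-measurable, so it is orthogonal to $f_j-f_j^\circ$. Likewise $f_j^{[i]}-f_j^\circ$ is $\mathcal A_i$-measurable, so it is orthogonal to $f_i-f_i^{[j]}$. Therefore
$$\mathbb E\big[(f_i-f_i^\circ)(f_j-f_j^\circ)\big]=\mathbb E\big[(f_i-f_i^{[j]})(f_j-f_j^{[i]})\big].\tag{A.4}$$

*Product bound.* Put $\vartheta_{ij}=\theta_{ij}+\mathbb E(\bar\theta_j\mid\mathcal F_{-i})+\eta_n$, which is $\mathcal F_{-ij}$-measurable. Integrating the bound on $|R-R^{[j]}|$ over $\varepsilon_i$, and using (2.1) and (A.3), we get
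$$|t_i-t_i^{[j]}|\le Cx\,\vartheta_{ij}\psi(\varepsilon_j),\qquad\frac k{n^2}\sum_{i\ne j}\mathbb E\vartheta_{ij}^2\le C(I_n+k\eta_n^2)\to0.\tag{A.5}$$
Fix the pair $(i,j)$. Let $V_i=|\mathbb 1\{\varepsilon_i>qt_i\}-\mathbb 1\{\varepsilon_i>qt_i^{[j]}\}|$ and $P_i=\mathbb E(V_i\mid\mathcal F_{-i})$, and define $V_j$ and $P_j$ symmetrically. Then
$$|f_i-f_i^{[j]}|\le V_i+P_i,\qquad P_i\le C\pi(x)\vartheta_{ij}\psi(\varepsilon_j),\qquad\psi(\varepsilon_i)\le Cx^\kappa\ \text{ on }\{V_i=1\}.$$
Write $\mathbb E'$ for expectation given $\mathcal F_{-ij}$. Independence of $\varepsilon_i$ and $\varepsilon_j$ gives
$$\mathbb E'(P_iP_j)\le C\pi(x)^2\vartheta_{ij}\vartheta_{ji}.$$
On $\{V_i=1\}$ we have $P_j\le C\pi(x)x^\kappa\vartheta_{ji}$, and $\mathbb E'V_i=\mathbb E'P_i$. With the symmetric bound, this gives
$$\mathbb E'(V_iP_j+V_jP_i)\le C\pi(x)^2x^\kappa\vartheta_{ij}\vartheta_{ji}.$$
Finally, on $\{V_iV_j=1\}$, both errors are at least $xq/(2K^2)$, and (A.5) yields
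$$|\varepsilon_i-qt_i^{[j]}|\le Cqx^{1+\kappa}\vartheta_{ij},\qquad|\varepsilon_j-qt_j^{[i]}|\le Cqx^{1+\kappa}\vartheta_{ji}.$$
So $(\varepsilon_i,\varepsilon_j)$ lies in an $\mathcal F_{-ij}$-measurable rectangle. Applying (A.2) to each side,
$$\mathbb E'(V_iV_j)\le C\pi(x)^2x^{2\kappa}\vartheta_{ij}\vartheta_{ji}.$$
Since $\pi(x)^2x^{2\kappa}=(k/n)^2x^{-\alpha}$, the absolute values of the terms (A.4) sum to at most
$$C\frac{k^2}{n^2}x^{-\alpha}\sum_{i\ne j}\mathbb E\vartheta_{ij}^2=o(k)\,x^{-\alpha}.$$
As $a\ge\alpha/2$, the lemma follows. ∎

### A.2 Proofs of the results in Section 3

**Proof of Theorem 3.1.** Put
$$S_n(x)=\frac1k\sum_i\mathbb 1\{\hat\varepsilon_i>xRq\},\qquad T_n(x)=\sqrt k\,(S_n(x)-x^{-\alpha}),\qquad G_n(x)=\frac1{\sqrt k}\sum_if_i^\circ .$$

*Step 1: expansion of $T_n$.* By Lemmas A.2 and A.4, the process $\sqrt kS_n-G_n-k^{-1/2}\sum_i\overline F(qt_i)$ is negligible. By (A.2) and (A.3), we may replace $t_i$ here with $t_i^*=(x-b_i/R)w_i^{-\gamma}$.

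Apply (A.1) at $y=t_i^*$. In the term containing $\lambda$, replacing $b_i$ by 0 changes the process by at most $C\langle|b|\rangle x^{-a}$, which is negligible. Since $h(xw^{-\gamma})=w^{-\rho}h(x)+h(w^{-\gamma})$ and $\langle w\rangle=1$, we obtain
$$T_n(x)=G_n(x)+\lambda x^{-\alpha}\big(M_nh(x)+\alpha M_n'\big)+\sqrt kD_n(x)+\mathcal E_n(x),\tag{A.6}$$
with $\mathcal E_n$ negligible.

*Step 2: the Gaussian term.* Let $y_i=q(w_i^\circ)^{-\gamma}$. Given $\mathcal B$, the pair $\big(G_n(1),\int_1^\infty G_n(x)\,dx/x\big)$ is $k^{-1/2}$ times the centered sum of the independent vectors $(1,\log(\zeta_i/y_i))\mathbb 1\{\zeta_i>y_i\}$. By (A.1) and integration by parts, for $r=0,1,2,3$,
$$\frac nk\,\mathbb E\big[\log^r(\zeta_i/y_i)\mathbb 1\{\zeta_i>y_i\}\mid\mathcal B\big]=r!\,\gamma^rw_i^\circ+o(1).$$
The error term is uniform in $i$ and in the value of $w_i^\circ$. Products of means contribute $O(k/n)$ to the covariance matrix, and the normalized third absolute moments sum to $O(k^{-1/2})$. Since $\langle w^\circ\rangle=1$, Lyapunov's theorem gives a centered Gaussian limit with variances $1$ and $2\gamma^2$ and covariance $\gamma$. This holds conditionally, hence unconditionally. Consequently
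$$Z_n=\int_1^\infty G_n(x)\frac{dx}x-\gamma G_n(1),\qquad Z_n'=\gamma G_n(1)$$
converge jointly to independent $\mathcal N(0,\gamma^2)$ variables.

For nonrandom $x_n\to1$, (A.2) gives $\mathbb E(G_n(x_n)-G_n(1))^2\to0$. By Taylor's formula, $D_n$ and its derivative are bounded on $[1/2,\infty)$ by $C(|\langle wb\rangle|+\langle b^2\rangle)x^{-\alpha}$. So $\mathcal L$ and (A.6) imply
$$T_n(1)=O_{\mathbb P}(1),\qquad T_n(x_n)-T_n(1)=o_{\mathbb P}(1).\tag{A.7}$$

*Step 3: inversion.* This step is classical; compare Hsing (1991). By (A.7), the nonincreasing function
$$z\mapsto\sqrt k\big(S_n(1+z/\sqrt k)-1\big)-T_n(1)$$
converges in probability to $-\alpha z$ pointwise, hence locally uniformly. Put $\hat x=\hat q_n/(Rq)$. Then $\hat x\le x$ if and only if $S_n(x)\le1$. Evaluating at $z=\gamma T_n(1)\pm\epsilon$, for arbitrary $\epsilon>0$, shows that
$$\sqrt k(\hat x-1)=\gamma T_n(1)+o_{\mathbb P}(1).$$
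Moreover $\hat\gamma_n=\int_{\hat x}^\infty S_n(x)\,dx/x$, and $S_n=1+o_{\mathbb P}(1)$ uniformly between 1 and $\hat x$. Therefore
$$\sqrt k(\hat\gamma_n-\gamma)=\int_1^\infty T_n(x)\frac{dx}x-\gamma T_n(1)+o_{\mathbb P}(1).$$
Insert (A.6), and use $h(1)=0$ and $\int_1^\infty x^{-\alpha-1}h(x)\,dx=1/(1-\rho)$. This gives
$$\begin{aligned}\sqrt k(\hat\gamma_n-\gamma-\Delta_n)&=Z_n+\frac{\lambda M_n}{1-\rho}+o_{\mathbb P}(1),\\ \sqrt k\big(\log(\hat q_n/q_n)-\Delta_n'\big)&=Z_n'+\lambda M_n'+o_{\mathbb P}(1),\end{aligned}\tag{A.8}$$
which proves (i).

In case (ii), $M_n\to1$ and $M_n'\to0$ in probability. Since $w_i^\circ=1$, the pair $(Z_n,Z_n')$ is the same as for the trivial choice $\hat\varepsilon_i=\xi_i=\varepsilon_i$. Subtracting (A.8) for that choice proves (ii). ∎

**Proof of Corollary 3.1.** Apply Theorem 3.1(ii) to each sample, and use $\log(\tilde q_{n,j}/q_{n,j})=O_{\mathbb P}(k_j^{-1/2})$. ∎

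**Proof of Corollary 3.2.** The logarithm of the ratio equals
$$(\hat\gamma_n-\gamma)\log r_n+\log\frac{\hat q_n}{R_nq_n}+\log\frac{r_n^\gamma q_n}{q(1-p_n)}.$$
By the preceding proof, $\hat\gamma_n-\gamma$ and the second term are $O_{\mathbb P}(k^{-1/2})$. For $\rho<0$, Theorem 2.3.9 of de Haan and Ferreira (2006) gives
$$\sup_{y\ge1}\Big|y^{-\gamma}\frac{q(1-1/(ty))}{q(1-1/t)}-1\Big|=O(|A(t)|),$$
so the third term is $O(k^{-1/2})$. The sum tends to 0 in probability, and exponentiating gives both claims. ∎

**Proof of Proposition 3.1.** We use a parity construction, a device familiar from hat-guessing puzzles and from counterexamples in learning theory (Sridharan, 2012).

Split the indices into $L$ blocks of sizes $n/L+O(1)$. Let $v=2^\gamma q_n$ and $\tau=c\sqrt{L/k}$. Let $N_l$ be the number of errors above $v$ in block $l$, and put $U_{n,l}=(-1)^{N_l}$. For $i$ in block $l$, set
$$s_i=\exp\big(\tau(-1)^{N_l-\mathbb 1\{\varepsilon_i>v\}}\big).$$
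This does not depend on $\varepsilon_i$. Inequality (2.1) holds with $\kappa=0$, taking $\theta_{ij}=2\sinh\tau$ within blocks and $\theta_{ij}=0$ across blocks. Hence $I_n\to4c^2$.

Put $\xi_i'=e^{\tau U_{n,l}}\varepsilon_i$ for $i$ in block $l$, and let $\gamma_n'$ be the Hill estimator of this array. If the signs are replaced by fixed ones, Theorem 3.1 gives $\gamma_n'=\tilde\gamma_n+o_{\mathbb P}(k^{-1/2})$ and $\xi'_{n-k:n}/q_n\to1$ in probability. There are only $2^L$ sign vectors, so both statements also hold for the random signs.

The array $\xi$ is obtained from $\xi'$ by multiplying the points with $\varepsilon_i>v$ by $e^{-2\tau U_{n,l}}$. With probability tending to 1, these points exceed $\xi'_{n-k:n}$ both before and after the change. On that event,
$$\hat\gamma_n=\gamma_n'-\frac{2\tau}k\sum_lU_{n,l}N_l.$$
Since $N_l/k\to1/(2L)$ in probability,
$$\sqrt k(\hat\gamma_n-\tilde\gamma_n)=-\frac c{\sqrt L}\sum_lU_{n,l}+o_{\mathbb P}(1).$$

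It remains to find the joint limit of the signs and $\tilde\gamma_n$. By (A.8),
$$\sqrt k(\tilde\gamma_n-\gamma)=\frac\lambda{1-\rho}+\sum_jg_n(\varepsilon_j)+o_{\mathbb P}(1),$$
where $\mathbb Eg_n(\varepsilon)=0$ and $\mathbb Eg_n(\varepsilon)^2=O(1/n)$. For fixed real $t$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[(-1)^{\mathbb 1\{\varepsilon>v\}}e^{\mathrm itg_n(\varepsilon)}\big]=1-2\overline F(v)+O(\sqrt k/n)=1-(1+o(1))\frac kn.$$
By independence, for every nonempty $Q\subset\{1,\dots,L\}$,
$$\Big|\mathbb E\Big[e^{\mathrm it\sum_jg_n(\varepsilon_j)}\prod_{l\in Q}U_{n,l}\Big]\Big|\le e^{-(1+o(1))k/L}\to0.$$
So the sign vector is asymptotically uniform on $\{-1,1\}^L$ and independent of $\sqrt k(\tilde\gamma_n-\gamma)$. ∎

### A.3 Proofs of the results in Section 4

**Proof of Corollary 4.1.** Take $s_i=\sigma_i/\hat\sigma_i^{[i]}$, $b_i=0$ and $K=\Lambda^2$. Condition $\mathcal S$ holds with $\kappa=0$ and $\theta_{ij}=\Lambda^3\beta_n$, and $\mathcal L$ is trivial. Since $|\hat\varepsilon_i-\xi_i|\le\Lambda\beta_n|\xi_i|$, condition $\mathcal H^*$ holds with $C_i=\Lambda\sqrt k\beta_n+1/n$ and $B_n=0$.

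If $\langle|\hat\sigma-\sigma|\rangle\to0$ in probability, then $\langle|s-1|\rangle\to0$ and hence $\langle|w-1|\rangle\to0$ in probability. So Theorem 3.1(ii) applies. ∎

**Proof of Corollary 4.2.** Take $s_i=\sigma_i/\hat\sigma_i$, $b_i=(m_i-\hat m_i)/(q_n\hat\sigma_i)$ and $K=\Lambda^2$. These do not depend on $\varepsilon_i$, and $|b_i|\le2\Lambda^2/q_n\to0$. For large $n$ the residuals are thus themselves a proxy, so $\mathcal H^*$ holds.

Replacing $\varepsilon_j$ by 0 changes $\hat m_i$ and $\hat\sigma_i$ by at most $2\Lambda H_{ij}|\varepsilon_j|$. Hence (2.1) holds with $\kappa=1<\alpha/2$ and $\theta_{ij}=Cq_nH_{ij}$. Since $\sum_jH_{ij}^2\le1$ and $\gamma<1/2$,
$$I_n\le Cq_n^2\,k/n\to0.$$
Finally $\langle|b|\rangle=o_{\mathbb P}(k^{-1/2})$, which gives $\mathcal L$ and $\Delta_n=o_{\mathbb P}(k^{-1/2})$. The last claim follows as in Corollary 4.1. ∎

## References

Bayle, P., Bayle, A., Janson, L., and Mackey, L. (2020). Cross-validation confidence intervals for test error. *Advances in Neural Information Processing Systems*, 33.

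Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2:499–526.

Chaouch, M. and Bouchentouf, A. A. (2026). Conditional extreme market risk forecasting from intraday return curves. arXiv:2611.38974.

Chen, Q., Syrgkanis, V., and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

Daouia, A., Hachem, J., and Stupfler, G. (2026). Extreme value inference for heterogeneous heavy-tailed data: A derandomization theory. TSE Working Paper 26-1727.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Einmahl, J. H. J., de Haan, L., and Zhou, C. (2016). Statistics of heteroscedastic extremes. *Journal of the Royal Statistical Society: Series B*, 78(1):31–51.

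Einmahl, J. H. J. and He, Y. (2023). Extreme value inference for heterogeneous power law data. *Annals of Statistics*, 51(3):1331–1356.

Girard, S., Stupfler, G., and Usseglio-Carleve, A. (2021). Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. *Annals of Statistics*, 49(6):3358–3382.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Annals of Statistics*, 3(5):1163–1174.

Hsing, T. (1991). On tail index estimation using dependent data. *Annals of Statistics*, 19(3):1547–1569.

Kulik, R. and Soulier, P. (2011). The tail empirical process for long memory stochastic volatility sequences. *Stochastic Processes and their Applications*, 121(1):109–134.

McNeil, A. J. and Frey, R. (2000). Estimation of tail-related risk measures for heteroscedastic financial time series: an extreme value approach. *Journal of Empirical Finance*, 7(3–4):271–300.

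Oesting, M. and Stupfler, G. (2025). Residual-based extreme value estimation for heavy tails. Preprint hal-04705855v2.

Pere, J., Avelin, B., Garino, V., Ilmonen, P., and Viitasaari, L. (2023). On the impact of approximation errors on extreme quantile estimation with applications to functional data analysis. arXiv:2307.03581.

Sridharan, K. (2012). Learning from an optimization viewpoint. arXiv:1204.4145.

Steinberger, L. and Leeb, H. (2023). Conditional predictive inference for stable algorithms. *Annals of Statistics*, 51(1):290–311.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association*, 73(364):812–815.
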